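# Stably solvable cone complementarity problems with prescribed homogeneous solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A linear transformation has the stable Q-property if all nearby transformations give solvable complementarity problems, with a uniform linear bound on one solution. For every proper cone of dimension at least three, we determine the complementary pairs $(x,y)$, $x\neq0$, for which $y=L(x)$ holds for some such transformation $L$. A pair is excluded exactly when $y=0$ and $x$ generates a direct summand of the cone. We deduce that the Q-property forces the complementary cone of a nonzero face of a proper cone to be closed if and only if the face and its complementary face are both polyhedral. In particular, a question of Malik and Mohan has an affirmative answer for a closed convex cone precisely when the cone is polyhedral.

*Keywords:* Linear complementarity problem; Q-property; Complementary cone; Polyhedral cone; Topological degree

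## 1. Introduction

Fix a closed convex cone $K$, with dual cone $K^*$, in a finite dimensional real inner product space $V$. A pair $(x,y)$ is *complementary* if $x\in K$, $y\in K^*$ and $\langle x,y\rangle=0$. For a linear transformation $L:V\to V$ and $q\in V$, the problem LCP$(L,q)$ asks for an $x$ such that $(x,L(x)+q)$ is complementary. We write SOL$(L,q)$ for the set of such $x$. The transformation $L$ has the $\mathbf{Q}$-*property* if SOL$(L,q)\neq\emptyset$ for all $q$, and the $\mathbf{R_0}$-*property* if SOL$(L,0)=\{0\}$.

Extending a notion of Murty [14], Malik and Mohan [10,11] attach to each face $F\trianglelefteq K$ the *complementary cone*
$$\mathscr{C}_F:=\{y-L(x):x\in F,\ y\in F^{\triangle}\},\qquad F^{\triangle}:=K^*\cap F^{\perp}.$$
These cones cover $V$ exactly when $L$ has the $\mathbf{Q}$-property. It is proved in [10] that the $\mathbf{R_0}$-property makes all of them closed, and that paper ends by asking whether the $\mathbf{Q}$-property does the same.

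The question depends on how far the $\mathbf{Q}$-property restricts the solutions of the homogeneous problem LCP$(L,0)$. Over $R^n_+$, it excludes nonzero solutions for several matrix classes [1,15] and for all $2\times2$ matrices [17]. Individual $\mathbf{Q}$-matrices that are not $\mathbf{R_0}$ are given in [5,6,13], but over $R^n_+$ every complementary cone is closed. When no solvability is required, a theorem of Mirkil [12] provides a nonclosed linear image of every nonpolyhedral closed convex cone; see also [8,16].

We treat arbitrary proper cones, that is, closed convex cones that are pointed and have nonempty interior. In dimension at least three, Theorems 1 and 2 show that any one complementary pair, with a single type of exception, solves the homogeneous problem of a transformation with a stable form of the $\mathbf{Q}$-property. Theorem 3 then settles the question of [10] for each face of each proper cone: a complementary cone that is closed under the $\mathbf{Q}$-property is closed under no hypothesis on $L$ at all.

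The $\mathbf{Q}$-property need not survive small perturbations, even over $R^n_+$ [7]. We work with the following stronger property.

**Definition 1.** $L$ has the *stable* $\mathbf{Q}$-*property* if there exist $\varepsilon,\kappa>0$ such that, whenever $\|M-L\|\leqslant\varepsilon$ and $q\in V$, LCP$(M,q)$ has a solution $x$ with $\|x\|\leqslant\kappa\|q\|$.

The transformations with this property form an open set, invariant under multiplication by positive scalars.

**Definition 2.** A nonzero $d\in K$ *splits* $K$ if $K=R_+d+(K\cap H)$ for some linear hyperplane $H$ not containing $d$.

A vector that splits a pointed cone generates an extreme ray. No vector splits a Lorentz cone of dimension at least three, or the semidefinite cone $S^n_+$ with $n\geqslant2$.

**Observation 1.** (i) *Let $S:V'\to V$ be a linear isomorphism of inner product spaces with $S(K')=K$. Then $L$ has the stable $\mathbf{Q}$-property over $K$ if and only if $S^{\mathrm T}LS$ has it over $K'$.*

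(ii) *Let $K=K_1\times K_2\subseteq V_1\times V_2$, where $V_2=\{0\}$ is allowed. Suppose that $M$ has the stable $\mathbf{Q}$-property over $K_1^*\times K_2$ and that its block $M_{11}:V_1\to V_1$ is invertible. Then the principal pivot transform $L$, defined by*
$$L(y_1,x_2)=(x_1,y_2)\iff M(x_1,x_2)=(y_1,y_2),$$
*has the stable $\mathbf{Q}$-property over $K$.*

**Proof.** For (i), $x'$ solves LCP$(S^{\mathrm T}LS,S^{\mathrm T}q)$ if and only if $Sx'$ solves LCP$(L,q)$.

For (ii) we argue as over $R^n_+$ [2]. Every $L'$ near $L$ is the transform of some $M'$ near $M$. The equation $(x_1,y_2)=L'(y_1,x_2)+q$ is equivalent to $(y_1,y_2)=M'(x_1,x_2)+q'$, where $q'$ is linear in $q$ with coefficients continuous in $L'$. The complementarity conditions of the two problems coincide. Hence solvability and the linear bound pass from $M'$ to $L'$. □

## 2. Stably solvable transformations with a prescribed kernel

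Throughout this section, $K$ is proper, $m:=\dim V\geqslant3$, and $d\in K$ is a nonzero vector that does not split $K$. We construct a transformation with the stable $\mathbf{Q}$-property and kernel $Rd$.

Such a transformation is not $\mathbf{R_0}$, so its usual degree is undefined. We use instead the classical device of solving variational inequalities on compact pieces of the cone and following a multiplier; see [3,4]. We arrange that the solutions with positive multiplier have total index $1$ or $2$ at one end of a homotopy, while there are none at the other end. The multiplier must then vanish in between.

The first two lemmas provide suitable coordinates.

**Lemma 1.** *There is a linear functional $f\geqslant0$ on $K$, with $f(d)=1$, such that $G:=K\cap\ker f$ has dimension at most $m-2$ and contains a vector $e\neq0$ with $e+d\in\operatorname{int}K$.*

**Proof.** For $w\in H:=d^\perp$, put $\gamma(w):=\inf\{r:w+rd\in K\}$. Since $K$ is closed and $-d\notin K$, we have $\gamma>-\infty$ and $K=\{w+rd:r\geqslant\gamma(w)\}$. The function $\gamma$ is convex and positively homogeneous. If $U$ is the interior of its domain in $H$, then
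$$\operatorname{int}K=\{w+rd:w\in U,\ r>\gamma(w)\}.$$

Suppose that $\gamma$ is affine on $U$. By homogeneity it agrees there with a linear functional $\ell$. Taking closures gives $K=\{w+rd:w\in\operatorname{cl}U,\ r\geqslant\ell(w)\}$, so $d$ splits $K$, contrary to assumption.

Hence $\gamma$ is not affine on some segment in $U$. As $\gamma$ is continuous on $U$ and $\dim H\geqslant2$, we may assume that the segment avoids $0$. The subgradients of the restriction of $\gamma$ to the open segment fill a nondegenerate interval. Each extends to a subgradient of $\gamma$ [18, Theorem 23.9]. Thus there are uncountably many linear functionals $g\leqslant\gamma$ on $H$ for which the convex set $\{w:\gamma(w)=g(w)\}$ meets $U\setminus\{0\}$.

These sets have pairwise disjoint interiors in $H$, so one of them has empty interior. Choose the corresponding $g$ and a point $w_0\in U\setminus\{0\}$ with $\gamma(w_0)=g(w_0)$. Then $f(w+rd):=r-g(w)$ and $e:=w_0+\gamma(w_0)d$ have the required properties. □

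We write $D(w,r)$ for the closed ball with centre $w$ and radius $r$.

**Lemma 2.** *There exist an inner product space $W$, orthonormal vectors $e,b\in W$, a number $h_0>0$ and compact convex sets $C_h\subseteq W$, $0\leqslant h\leqslant h_0$, with the following properties.*

(a) *$C_h$ increases with $h$, $\bigcap_{h>0}C_h=C_0$, and*
$$[0,e]\subseteq C_0\subseteq\{w:0\leqslant\langle e,w\rangle\leqslant1,\ \langle b,w\rangle=0\}.$$

(b) *For each $h>0$, some linear isomorphism $R\times W\to V$ maps $K_h:=\{(r,rc):r\geqslant0,\ c\in C_h\}$ onto $K$ and $(1,0)$ to $hd$.*

(c) *The cone $T:=R_+C_h$ is the same for all $h>0$, and $e\in\operatorname{int}T$.*

(d) *If $0\in\operatorname{int}T$, there are $\alpha,\beta>0$ such that $D(0,\beta h)\subseteq C_h\subseteq\{w:\langle e,w\rangle\geqslant-\alpha h\}$ for all $h\in(0,h_0]$.*

**Proof.** Take $f,G,e$ from Lemma 1 and put $W:=\ker f$. Let $\omega$ be a linear functional that is positive on $K\setminus\{0\}$, scaled so that $\omega(e)=1$. Give $W$ an inner product for which $\langle e,w\rangle=\omega(w)$. Since $\dim G<\dim W$, there is a unit vector $b\in W$ orthogonal to $G$. Set $h_0:=1/(2\omega(d))$ and
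$$S_h(r,w):=w+h(r-\omega(w))d,\qquad C_h:=\{w\in W:\omega(w)\leqslant1,\ S_h(1,w)\in K\}.$$
Then $C_0=\{w\in G:\omega(w)\leqslant1\}$, and (a) follows because $K$ is closed and contains $d$.

Let $h>0$. Then $S_h$ is an isomorphism, and applying $f$ shows that $S_h(1,w)\in K$ already implies $\omega(w)\leqslant1$. If $x=S_h(r,w)$, then
$$r=\omega(x)+(1/h-\omega(d))f(x),$$
which is positive for $x\in K\setminus\{0\}$. Hence $\{1\}\times C_h$ is a compact base of $S_h^{-1}(K)$. This proves (b) and the compactness of all the sets.

The cone $T$ is the projection of $K$ onto $W$ along $d$, so $\operatorname{int}T$ is the projection of $\operatorname{int}K$. As $e+d\in\operatorname{int}K$, we obtain (c).

If $0\in\operatorname{int}T$, then $d\in\operatorname{int}K$. Choose $\beta>0$ with $d+D(0,2\beta)\subseteq K$ and $\beta h_0\leqslant\frac12$. For $\|w\|\leqslant\beta h$ we have
$$S_h(1,w)=\tfrac h2(d+2w/h)+h(\tfrac12-\omega(w))d\in K.$$
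For $w\in C_h$, the inequality $\omega(S_h(1,w))\geqslant0$ reads $(1-h\omega(d))\,\omega(w)\geqslant-h\omega(d)$. Thus (d) holds with $\alpha:=2\omega(d)$. □

Fix $0<\rho<1$ with $D(e,2\rho)\subseteq\operatorname{int}T$. Then fix $\delta>0$ with $4\sqrt\delta<\rho$. If $0\in\operatorname{int}T$, we also require $2\delta\alpha<\beta$. These choices do not depend on $h$.

Vectors of $W$ will be written as $\xi e+v$ with $v\perp e$. Define
$$A(\xi e+v):=v-\delta\xi e+\xi b-\langle b,v\rangle e.$$

**Definition 3.** A linear map $B:W\to W$ is *admissible* if every $u=\xi e+v\neq0$ with $\langle Bu,u\rangle\leqslant0$ satisfies
$$\|v\|<\rho|\xi|\quad\text{and}\quad|\langle Bu,e\rangle|<\rho\|Bu\|.$$

Admissible maps are invertible. By compactness of the unit sphere, they form an open set.

**Observation 2.** *The map $A_t:=(1-t)A+tI$ is admissible for $0\leqslant t\leqslant1$. More precisely, if $u=\xi e+v\neq0$ and $\langle A_tu,u\rangle\leqslant0$, then $\xi\neq0$ and*
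$$\|v\|\leqslant\sqrt\delta\,|\xi|,\qquad|\langle A_tu,e\rangle|\leqslant2\sqrt\delta\,|\xi|,\qquad\langle A_tu,b\rangle/\xi\geqslant\tfrac12.\tag{1}$$

**Proof.** With $\theta:=(1-t)\delta-t$, we have
$$\langle A_tu,u\rangle=\|v\|^2-\theta\xi^2,$$
$$\langle A_tu,e\rangle=-\theta\xi-(1-t)\langle b,v\rangle,\qquad\langle A_tu,b\rangle=(1-t)\xi+\langle b,v\rangle.$$
The hypothesis forces $\xi\neq0$ and $0\leqslant\theta\leqslant\delta$, hence $t\leqslant\delta$. Since $\delta<1/16$, the inequalities (1) follow. They give $\|A_tu\|\geqslant|\xi|/2$, and therefore $|\langle A_tu,e\rangle|\leqslant4\sqrt\delta\,\|A_tu\|<\rho\|A_tu\|$. □

For a compact convex $C\subseteq W$ and a continuous $\Phi:W\to W$, the problem VI$(C,\Phi)$ asks for $c\in C$ with $\langle\Phi(c),c'-c\rangle\geqslant0$ for all $c'\in C$. We refer to the use of a particular $c'$ as *testing with* $c'$. The solutions are the zeros of the *natural map*
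$$c\mapsto c-\Pi_C(c-\Phi(c)),$$
where $\Pi_C$ is the metric projection. If $U$ is bounded and open, with no solution on its boundary, $\operatorname{ind}(C,\Phi,U)$ denotes the Brouwer degree of this map on $U$ at $0$.

We use the standard properties of degree [4,9], including homotopy invariance with a varying domain. This states that if $\Omega$ is bounded and relatively open in $[0,1]\times W$, and a continuous homotopy has no zero on the relative boundary of $\Omega$, then its degree on the section $\Omega_t$ is independent of $t$. The degree on the empty set is $0$.

**Proposition 1.** *Let $C=C_h$ with $h>0$. For all sufficiently small $\eta>0$ the following hold.*

(i) *If $B$ is admissible and $p\in W$, then VI$(C,B(\cdot)+p)$ has at most one solution in $D(0,\eta)$.*

(ii) *$\operatorname{ind}(C,A,\operatorname{int}D(0,\eta))=1$.*

**Proof.** The compact set $D(e,2\rho)\subseteq\operatorname{int}T$ lies in a polytope with vertices in $T=R_+C$. As $0\in C$, there is $\sigma>0$ with $\sigma D(e,2\rho)\subseteq C$. Let $\eta\leqslant\sigma\rho$.

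Let $c\in D(0,\eta)$ be a solution and put $y:=Bc+p$. Testing with the points of $\sigma D(e,2\rho)$ gives
$$\sigma\langle y,e\rangle-2\sigma\rho\|y\|\geqslant\langle y,c\rangle\geqslant-\sigma\rho\|y\|,$$
and so
$$\langle y,e\rangle\geqslant\rho\|y\|.\tag{2}$$

Suppose that $c'\in D(0,\eta)$ is a second solution. Put $y':=Bc'+p$ and $u:=c-c'=\xi e+v$, and label the two solutions so that $\xi\geqslant0$. Testing each with the other gives $\langle y,u\rangle\leqslant0\leqslant\langle y',u\rangle$. Thus $\langle Bu,u\rangle\leqslant0$, and admissibility gives $\|v\|<\rho\xi$. By (2),
$$0\geqslant\langle y,u\rangle\geqslant(\rho\xi-\|v\|)\|y\|.$$
Hence $y=0$ and $Bu=-y'$. Applying (2) to $y'$ gives $|\langle Bu,e\rangle|\geqslant\rho\|Bu\|$, which contradicts admissibility. This proves (i).

By (i) and Observation 2, $0$ is the only solution of VI$(C,A_t)$ in $D(0,\eta)$ for every $t\in[0,1]$. At $t=1$ the natural map is the identity. This proves (ii). □

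The multiplier in our construction will be
$$\psi(c):=\langle c-z,Ac\rangle,\qquad\text{where }z:=3e+\delta b.$$
Since $Ae=-\delta e+b$, we have $\psi(e)=\delta>0$. Fix $0<\tau<\frac14$ such that $\psi>0$ on $D(e,\tau)$, and put $U_+:=\operatorname{int}D(e,\tau)$.

**Proposition 2.** *For all sufficiently small $h>0$, the index $\operatorname{ind}(C_h,A,U_+)$ is defined and equals $1$, and every nonzero solution $c\notin U_+$ of VI$(C_h,A)$ satisfies $\psi(c)<0$.*

**Proof.** We begin with $h=0$. Put $\Phi_t(c):=(1-t)Ac+t(c-2e)$ for $0\leqslant t\leqslant1$. For $c=\xi e+v\in C_0$ we have $0\leqslant\xi\leqslant1$ and $\langle b,v\rangle=0$, so
$$\Phi_t(c)=v+\lambda e+(1-t)\xi b,\qquad\lambda:=-(1-t)\delta\xi+t(\xi-2).$$
Let $c$ solve VI$(C_0,\Phi_t)$. Testing with $\xi e$ gives $-\|v\|^2\geqslant0$, so $v=0$. Testing with $e$ gives $\lambda(1-\xi)\geqslant0$. As $\lambda<0$ when $\xi>0$, we conclude that $c\in\{0,e\}$. The natural map of $\Phi_1$ is $c-\Pi_{C_0}(2e)=c-e$. Therefore $\operatorname{ind}(C_0,A,U_+)=1$.

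By Lemma 2(a), $\Pi_{C_h}\to\Pi_{C_0}$ pointwise as $h\downarrow0$. Projections are nonexpansive, so the convergence is uniform on bounded sets. All solutions lie in the compact set $C_{h_0}$. Thus, for small $h>0$, we have $\operatorname{ind}(C_h,A,U_+)=1$, and every solution of VI$(C_h,A)$ outside $U_+$ has norm less than $\tau$.

Let $c=\xi e+v\neq0$ be such a solution. Testing with $0$ gives
$$-\delta\xi^2\leqslant\langle Ac,c\rangle\leqslant0,$$
so (1) applies with $t=0$.

We claim that $\xi>0$. If $\xi<0$, then $-c\in|\xi|D(e,2\rho)\subseteq\operatorname{int}T$. As $c\in T$, this gives $0\in\operatorname{int}T$. By Lemma 2(d), $|\xi|\leqslant\alpha h$ and we may test with $-\beta hAc/\|Ac\|$. This yields
$$\tfrac12\beta h|\xi|\leqslant\beta h\|Ac\|\leqslant-\langle Ac,c\rangle\leqslant\delta\xi^2\leqslant\delta\alpha h|\xi|,$$
contrary to $2\delta\alpha<\beta$. Hence $0<\xi<\frac14$.

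Finally, testing with $e$ gives $\langle e,Ac\rangle\geqslant\langle c,Ac\rangle$. Together with (1), this shows that
$$\psi(c)\leqslant-2\langle c,Ac\rangle-\delta\langle b,Ac\rangle\leqslant2\delta\xi^2-\tfrac12\delta\xi<0.\qquad\square$$

**Theorem 1.** *Let $K$ be a proper cone of dimension at least three, and let $d\in K\setminus\{0\}$ be a vector that does not split $K$. Then there is a linear transformation $L$ with the stable $\mathbf{Q}$-property and $\ker L=Rd$.*

**Proof.** Fix $h$ as in Proposition 2 and put $C:=C_h$. By Lemma 2(b) and Observation 1(i), we may assume that $V=R\times W$, $K=K_h$ and $d=(1,0)$. Define
$$L(r,w):=(-\langle z,Aw\rangle,\ Aw).$$
Since $A$ is invertible, $\ker L=Rd$.

For a linear $M:V\to V$, $q\in V$ and $c\in W$, let $\Phi_{M,q}(c)$ be the $W$-component of $M(1,c)+q$, and put
$$\psi_{M,q}(c):=\langle M(1,c)+q,(1,c)\rangle.$$
Then $\Phi_{L,0}=A$ and $\psi_{L,0}=\psi$. For all $c'\in W$,
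$$\langle M(1,c)+q,(1,c')\rangle=\psi_{M,q}(c)+\langle\Phi_{M,q}(c),c'-c\rangle.$$
Consequently,
$$c\text{ solves VI}(C,\Phi_{M,q}),\quad\psi_{M,q}(c)\geqslant0\quad\Rightarrow\quad M(1,c)+q\in K^*.\tag{3}$$

Take $\eta\leqslant\tau$ as in Proposition 1 and put $U_0:=\operatorname{int}D(0,\eta)$. This set is disjoint from $U_+$. There is $\varepsilon>0$ such that the following hold for VI$(C,\Phi_{M,q})$ whenever $\|M-L\|\leqslant\varepsilon$ and $\|q\|\leqslant\varepsilon$.

(a) The indices on $U_0$ and $U_+$ are defined and equal to $1$.

(b) There is exactly one solution in $U_0$.

(c) $\psi_{M,q}>0$ on $U_+$, and $\psi_{M,q}<0$ at every solution outside $U_0\cup U_+$.

Indeed, (a) follows from Propositions 1 and 2 and the stability of degree. The linear part of $\Phi_{M,q}$ is close to $A$, hence admissible, so (b) follows from (a) and Proposition 1(i). The first half of (c) holds by continuity on $D(e,\tau)$. If the second half failed for arbitrarily small $\varepsilon$, compactness of $C$ would give a solution of VI$(C,A)$ outside $U_0\cup U_+$ with $\psi\geqslant0$. Proposition 2 excludes this.

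Now let $\|M-L\|\leqslant\varepsilon$ and $\|q\|=\varepsilon$. Choose $\mu$ so that $C\cup U_0\cup U_+\subseteq\operatorname{int}D(0,\mu)$. We show that LCP$(M,q)$ has a solution of norm at most $1+\mu$. By homogeneity, this proves the theorem with $\kappa=(1+\mu)/\varepsilon$. We may assume that $q\notin K^*$, since otherwise $0$ is a solution.

Suppose that, for every $t\in[0,1]$, the function $\psi_{tM,q}$ is nonzero at all solutions of VI$(C,\Phi_{tM,q})$. Then no solution lies on the relative boundary of
$$\Omega:=\{(t,c)\in[0,1]\times W:\|c\|<\mu,\ \psi_{tM,q}(c)>0\},$$
so $\operatorname{ind}(C,\Phi_{tM,q},\Omega_t)$ is independent of $t$.

At $t=0$, a solution in $\Omega_0$ would give $q\in K^*$ by (3). Hence the index is $0$. At $t=1$, statements (b) and (c) show that the solutions in $\Omega_1$ are all those in $U_+$ and possibly the single solution in $U_0$. By (a), additivity and excision, the index is $1$ or $2$. This is a contradiction.

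Thus for some $t\in[0,1]$, a solution $c$ of VI$(C,\Phi_{tM,q})$ satisfies $\psi_{tM,q}(c)=0$. Put $x:=t(1,c)\in K$. Applying (3) to $tM$ gives $M(x)+q\in K^*$. Moreover, $\langle x,M(x)+q\rangle=t\,\psi_{tM,q}(c)=0$ and $\|x\|\leqslant1+\mu$. □

**Remark 1.** The dimension restriction is necessary. Interior vectors of a two-dimensional proper cone do not split it. However, such a cone is isomorphic to $R^2_+$, and every $2\times2$ $\mathbf{Q}$-matrix is $\mathbf{R_0}$ [17].

## 3. Homogeneous solutions under the stable Q-property

Perturbation and pivoting extend Theorem 1 from kernel vectors to complementary pairs.

**Theorem 2.** *Let $K$ be a proper cone of dimension at least three, and let $(x_0,y_0)$ be a complementary pair with $x_0\neq0$. The following statements are equivalent.*

(i) *$L(x_0)=y_0$ for some $L$ with the stable $\mathbf{Q}$-property.*

(ii) *$y_0\neq0$, or $x_0$ does not split $K$.*

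**Proof.** (ii) $\Rightarrow$ (i): Suppose first that $x_0$ does not split $K$. Take $L_0$ from Theorem 1 with $d=x_0$. For small $t>0$, the transformation
$$L(x):=t^{-1}\Big(L_0(x)+t\,\frac{\langle x,x_0\rangle}{\|x_0\|^2}\,y_0\Big)$$
has the stable $\mathbf{Q}$-property, and $L(x_0)=y_0$. In the remaining cases $y_0\neq0$.

Suppose that $y_0$ does not split $K^*$. The first case, applied to $K^*$, gives $M$ with the stable $\mathbf{Q}$-property over $K^*$ and $M(y_0)=x_0$. The affine space of maps sending $y_0$ to $x_0$ contains an invertible map. Since the determinant is a polynomial, invertible maps are dense in this space, and we may take $M$ invertible. By Observation 1(ii), $L:=M^{-1}$ is as required.

Suppose that $y_0$ splits $K^*$. By Observation 1(i), we may assume that $K=R_+\times K'$ and $y_0=(1,0)$. Then $x_0=(0,x')$ with $x'\neq0$. The vector $d:=(1,x')$ does not generate an extreme ray, so it does not split $K$. Theorem 1 gives $M$ with the stable $\mathbf{Q}$-property and $M(1,x')=(0,0)$. Adding a small multiple of
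$$(r,w)\mapsto\big(r-\langle w,x'\rangle/\|x'\|^2,\ 0\big)$$
preserves both properties and allows us to assume $M_{11}\neq0$. The principal pivot transform $L$ has the stable $\mathbf{Q}$-property and satisfies $L(0,x')=(1,0)$.

(i) $\Rightarrow$ (ii): Suppose that $L(x_0)=0$ and that $x_0$ splits $K$. We may assume that $K=R_+\times K'$ with $K'\subseteq R^k$, and $x_0=(1,0)$. Then $L(r,w)=(\langle a,w\rangle,Bw)$ for some vector $a$ and matrix $B$.

A dimension count shows that matrices with the $\mathbf{R_0}$-property over $K'$ are dense. Let $0\neq w\in\mathrm{SOL}(B',0)$ and put $u:=w-B'w$. Then $w=\Pi_{K'}(u)$, and we may scale so that $\|u\|=1$. If $w_i\neq0$, the equation $B'w=w-u$ expresses the $i$th column of $B'$ as a locally Lipschitz function of $u$ and the other columns. These data have $(k-1)+k(k-1)=k^2-1$ parameters. Hence the matrices without the $\mathbf{R_0}$-property form a null set.

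Replace $B$ by an arbitrarily close matrix with the $\mathbf{R_0}$-property, and call the resulting transformation $M$. For $q=(-1,0)$, a solution $(r,w)$ of LCP$(M,q)$ would satisfy both $w=0$ and $\langle a,w\rangle\geqslant1$. So $M$ lacks the $\mathbf{Q}$-property, and $L$ lacks the stable $\mathbf{Q}$-property. □

The word "stable" cannot be deleted from Theorem 2(i). The reason is that over a nonpolyhedral cone every solution set can be unbounded.

**Example 1.** Let $\varphi$ be a smooth $2\pi$-periodic function with $\varphi(\theta)=\exp(-1/\theta)\sin(1/\theta)$ for small $\theta>0$. Put $\gamma:=1+\varepsilon\varphi$, with $\varepsilon>0$ so small that $\gamma>0$ and $\gamma+\gamma''>0$. Write $u(\theta):=(\cos\theta,\sin\theta)$. The positively homogeneous function on $R^2$ with value $\gamma(\theta)$ at $u(\theta)$ is convex, and its gradient there is $\gamma u+\gamma'u'$. Let $K'\subseteq R\times R^2$ be its epigraph, and let $J(r,w):=(r,-w)$. We claim that SOL$(J,q)$ over $K'$ is unbounded for every $q=(q_0,p)$.

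For $a,s\geqslant0$, the vectors $x=a(\gamma,u)$ and $y=s(1,-\gamma u-\gamma'u')$ form a complementary pair. The equation $y=J(x)+q$ is equivalent to $a=s\gamma+\langle p,u\rangle$ together with
$$s\,(1-\gamma^2,\ -\gamma')=(q_0+\gamma\langle p,u\rangle,\ \langle p,u'\rangle).\tag{4}$$
It therefore suffices to solve (4) with arbitrarily large $s$.

If the right side vanishes at $\theta=0$, then $\theta=0$ works for every $s$. Otherwise its argument has a limit as $\theta\downarrow0$. For small $\theta>0$, the two coordinates of $(1-\gamma^2,-\gamma')$ are positive multiples of
$$-\sin(1/\theta)\quad\text{and}\quad\cos(1/\theta)-\sin(1/\theta).$$
Thus this vector is nonzero, tends to $0$, and winds infinitely often around $0$. It has the direction of the right side of (4) along a sequence $\theta_j\downarrow0$, and the corresponding $s_j$ tend to infinity. This proves the claim.

Now let $K:=R_+\times K'$ and $L(t,x):=(r,J(x))$ for $x=(r,w)$. Given $(q_*,q)\in R\times R^3$, choose $x\in\mathrm{SOL}(J,q)$ with $r\geqslant-q_*$. Then $(0,x)$ solves LCP$(L,(q_*,q))$. Hence $L$ has the $\mathbf{Q}$-property, although it annihilates the splitting vector $(1,0)$.

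## 4. Closedness of complementary cones

We first illustrate how a kernel vector can destroy closedness, by changing one entry of the matrix in [10, Example 1].

**Example 2.** On the Lorentz cone $\Lambda^3_+=\{x:x_0\geqslant(x_1^2+x_2^2)^{1/2}\}$, let
$$M(x):=(x_0+x_1,\ 0,\ -x_2/2).$$
The image $M(\Lambda^3_+)$ is an open half-plane together with the origin. So the complementary cone of the face $\Lambda^3_+$ is not closed.

To verify the $\mathbf{Q}$-property, let $q\notin\Lambda^3_+$. For $\lambda\geqslant0$ and $t\in R$, put $s:=(q_1^2+t^2)^{1/2}$. The vectors $x=\lambda(s,-q_1,-t)$ and $y=(s,q_1,t)$ are complementary, and $y=M(x)+q$ reads
$$(1-\lambda/2)t=q_2,\qquad(1-\lambda)s+\lambda q_1-q_0=0.$$
The solutions of the first equation contain a path starting at $(\lambda,t)=(0,q_2)$ along which $\lambda\to2$ and $|t|\to\infty$. On this path the left side of the second equation starts positive and tends to $-\infty$. Hence it vanishes somewhere.

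For a general cone, we select the vector responsible for nonclosedness by the following consequence of known results.

**Lemma 3.** *If a closed convex cone $P$ is not polyhedral, then $P+Rx$ is not closed for some nonzero $x\in P$.*

**Proof.** By Mirkil's theorem [12], a closed convex cone all of whose linear images are closed is polyhedral. Choose a linear map $\Gamma$ with $\Gamma(P)$ not closed. Take $x$ in the relative interior of $P\cap\ker\Gamma$, and put $P':=P+Rx$. Then $P'\cap\ker\Gamma=\operatorname{span}(P\cap\ker\Gamma)$.

A closed convex cone that meets $\ker\Gamma$ in a subspace has a closed image under $\Gamma$ [18, Theorem 9.1]. Since $\Gamma(P')=\Gamma(P)$, the cone $P'$ is not closed. In particular, $x\neq0$. □

**Theorem 3.** *Let $K$ be a proper cone and $\{0\}\neq F\trianglelefteq K$. The following statements are equivalent.*

(i) *$F$ and $F^{\triangle}$ are polyhedral.*

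(ii) *$\mathscr{C}_F$ is closed for every linear transformation $L$.*

(iii) *$\mathscr{C}_F$ is closed for every $L$ with the $\mathbf{Q}$-property.*

(iv) *$\mathscr{C}_F$ is closed for every $L$ with the stable $\mathbf{Q}$-property.*

**Proof.** Under (i), $\mathscr{C}_F$ is finitely generated, which gives (ii). The implications (ii) $\Rightarrow$ (iii) $\Rightarrow$ (iv) are immediate.

Suppose that (i) fails. Then $\dim V\geqslant3$. We choose $x_0\in F\setminus\{0\}$ and $y_0\in F^{\triangle}$ as follows.

If $F$ is not polyhedral, use Lemma 3 to choose $x_0$ with $F+Rx_0$ not closed, and put $y_0:=0$. This $x_0$ does not split $K$. Indeed, a splitting $K=R_+x_0+(K\cap H)$ would give $F=R_+x_0+(F\cap H)$, because $F$ is a face containing $x_0$. Then $F+Rx_0=Rx_0\oplus(F\cap H)$ would be closed.

If $F$ is polyhedral, use Lemma 3 to choose $y_0\neq0$ with $F^{\triangle}+Ry_0$ not closed, and take any nonzero $x_0\in F$.

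In both cases the set
$$(F\times F^{\triangle})+R(x_0,y_0)=(F+Rx_0)\times(F^{\triangle}+Ry_0)\tag{5}$$
is not closed. The equality holds because $(sx_0,ty_0)-\min\{s,t\}(x_0,y_0)\in F\times F^{\triangle}$ for all real $s,t$.

By Theorem 2, some $L_0$ with the stable $\mathbf{Q}$-property satisfies $L_0(x_0)=y_0$. Put $E:=\operatorname{span}F\cap x_0^\perp$ and
$$L:=L_0+t\operatorname{Proj}_E,$$
where $\operatorname{Proj}_E$ is the orthogonal projection onto $E$. Choose a small $t$ such that $L$ has the stable $\mathbf{Q}$-property and $\operatorname{Proj}_EL$ is injective on $E$. The second requirement excludes only finitely many $t$. We still have $L(x_0)=y_0$.

Define $\Gamma(x,y):=y-L(x)$ on $\operatorname{span}F\times\operatorname{span}F^{\triangle}$. Suppose that $\Gamma(x,y)=0$, and write $x=sx_0+v$ with $v\in E$. Then $L(v)=y-sy_0\in F^\perp\subseteq E^\perp$. Hence $v=0$ and $y=sy_0$, so $\ker\Gamma=R(x_0,y_0)$.

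As $\mathscr{C}_F=\Gamma(F\times F^{\triangle})$, the inverse image $\Gamma^{-1}(\mathscr{C}_F)$ is the nonclosed set (5). Therefore $\mathscr{C}_F$ is not closed, and (iv) fails. □

The omitted face $\{0\}$ always has the closed complementary cone $K^*$. We can now answer the question of [10] in the generality in which it was posed.

**Corollary 1.** *A closed convex cone $K$ is polyhedral if and only if all complementary cones of every linear transformation with the $\mathbf{Q}$-property over $K$ are closed.*

**Proof.** If $K$ is polyhedral, all complementary cones are finitely generated.

Otherwise put $N:=K\cap(-K)$, $K_0:=K\cap N^\perp$ and $V_0:=\operatorname{span}K_0$. Then $V=N\oplus V_0\oplus K^\perp$ orthogonally, $K=N\oplus K_0$, and $K_0$ is a nonpolyhedral proper cone in $V_0$. Theorem 3, applied to the face $K_0$ of $K_0$, gives $L_0$ with the $\mathbf{Q}$-property over $K_0$ such that $L_0(K_0)$ is not closed.

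Let $L:=I\oplus L_0\oplus I$. Each LCP$(L,q)$ separates into three solvable problems, so $L$ has the $\mathbf{Q}$-property. Its complementary cone $\mathscr{C}_K=N\oplus(-L_0(K_0))\oplus K^\perp$ is not closed. □

**Corollary 2.** *For $n\geqslant3$ and each nonzero face $F$ of $S^n_+$, there is a linear transformation with the stable $\mathbf{Q}$-property for which $\mathscr{C}_F$ is not closed.*

**Proof.** For some $k\geqslant1$, the cones $F$ and $F^{\triangle}$ are isomorphic to $S^k_+$ and $S^{n-k}_+$. One of $k$ and $n-k$ is at least $2$, so Theorem 3(i) fails. □

## An open problem

The matrix in Example 2 is copositive, since $\langle x,M(x)\rangle\geqslant\frac12(x_0+x_1)^2$ on $\Lambda^3_+$. Our general construction does not provide copositivity. We leave open whether every nonpolyhedral proper cone carries a copositive transformation with the $\mathbf{Q}$-property and a nonclosed complementary cone.

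## References

[1] M. Aganagić, R.W. Cottle, A note on Q-matrices, Math. Programming 16 (1979) 374–377.

[2] R.W. Cottle, J.-S. Pang, R.E. Stone, The Linear Complementarity Problem, Academic Press, 1992.

[3] B.C. Eaves, On the basic theorem of complementarity, Math. Programming 1 (1971) 68–75.

[4] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, New York, 2003.

[5] K. Ghorbal, C. Kozaily, On covering Euclidean space with Q-arrangements of cones, arXiv:2203.12333.

[6] M.W. Jeter, W.C. Pye, An example of a nonregular semimonotone Q-matrix, Math. Programming 44 (1989) 351–356.

[7] L.M. Kelly, L.T. Watson, Q-matrices and spherical geometry, Linear Algebra Appl. 25 (1979) 175–189.

[8] V. Klee, Some characterizations of convex polyhedra, Acta Math. 102 (1959) 79–107.

[9] N.G. Lloyd, Degree Theory, Cambridge University Press, Cambridge, 1978.

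[10] M. Malik, S.R. Mohan, Cone complementarity problems with finite solution sets, Oper. Res. Lett. 34 (2006) 121–126.

[11] M. Malik, S.R. Mohan, Some geometrical aspects of semidefinite linear complementarity problems, Linear and Multilinear Algebra 54 (2006) 55–70.

[12] H. Mirkil, New characterizations of polyhedral cones, Canad. J. Math. 9 (1957) 1–4.

[13] G.S.R. Murthy, T. Parthasarathy, G. Ravindran, A copositive Q-matrix which is not $R_0$, Math. Programming 61 (1993) 131–135.

[14] K.G. Murty, On the number of solutions to the complementarity problem and spanning properties of complementary cones, Linear Algebra Appl. 5 (1972) 65–108.

[15] J.-S. Pang, On Q-matrices, Math. Programming 17 (1979) 243–247.

[16] G. Pataki, On the closedness of the linear image of a closed convex cone, Math. Oper. Res. 32 (2007) 395–412.

[17] S. Pratihar, M.S. Gowda, K.C. Sivakumar, Linear complementarity properties of some classes of banded matrices, arXiv:2603.10322.

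[18] R.T. Rockafellar, Convex Analysis, Princeton University Press, Princeton, NJ, 1970.
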